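# Zero-Flow on Manifolds: Sharp Stability and the Half-Dimension Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The zero-flow criterion compares two distributions through the velocity of a rectified flow at $t=0.5$. It underlies recent methods for representation learning, one-step generation and two-sample testing. However, its guarantees concern a midpoint velocity that is exactly zero, while training only makes it small. On flat data, an exponentially small velocity can hide a large difference. This paper determines what a small midpoint velocity certifies on a generic closed $k$-dimensional manifold in $\mathbb R^d$. First, when $2k<d$, we compute the zero-flow loss in closed form and compare it with the Hellinger distance, with dimension-free constants. Second, for every $k<d$, we prove that the loss controls the negative Sobolev norm of order $\max(k-d/2,0)$, and that this order is optimal. The optimal Wasserstein exponent is $1/\max(2,2k-d)$. Third, we show that the loss of any zero-flow encoder bounds the conditional mutual information it discards, again with the optimal exponent.

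## 1. Introduction

Flow matching and rectified flow (Lipman et al., 2023; Liu et al., 2023) learn a velocity field between two distributions by least squares. Although designed for generation, this field has become a tool for comparing distributions.

Wang et al. (2026a) observed that the field vanishes at $t=0.5$ when the distributions agree, and proved the converse for non-vanishing characteristic functions. They used this *zero-flow criterion* to learn sufficient representations. It has since led to one-step generators (Shlenskii et al., 2026), two-sample tests (Wang et al., 2026b) and a discrete analogue (Wang et al., 2026c).

Minimizing the midpoint velocity is useful only if a small velocity forces the distributions to be close. In general it does not. The midpoint averages two samples, so recovering the endpoints is a deconvolution problem. Appendix A gives distributions that differ by a constant amount at frequency $\lambda$ and have loss at most $\lambda^2e^{-\lambda^2/2}$. They lie on a line, so low intrinsic dimension alone does not help.

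In this paper, we show that this obstruction disappears on generic closed manifolds, and we find the exact strength of the criterion there. The pairs of points with a given midpoint typically form a set of dimension $2k-d$. If this number is negative, a midpoint reveals its endpoints up to order. If it is positive, the velocity averages over a curved set, and exactly $(2k-d)/2$ derivatives are lost.

Our contributions are as follows.

- Below half dimension, we give an exact formula for the loss, without any smoothness assumption (Theorem 3.1).
- In every dimension $k<d$, we prove a stability estimate of optimal order. It holds for almost every deformation of any closed manifold, and for spheres (Theorem 3.2, our main result).
- We bound the information discarded by an encoder in terms of its zero-flow loss. In our setting this also justifies the choice of evaluation points that Wang et al. (2026a) left as a heuristic (Theorem 4.1).

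## 2. Background

A *closed manifold* $M\subset\mathbb R^d$ is a compact $C^\infty$ submanifold without boundary, of dimension $1\le k<d$. Densities on $M$ are taken with respect to the normalized volume $\sigma$, and $\pi_x$ is the orthogonal projection onto $T_xM$. We write $\|\cdot\|_t$ for the norm of the Sobolev space $H^t(M)$. For $L\ge2$, let $\mathcal P(r,L)$ be the set of densities with $p\ge1/L$ and $\|p\|_{C^r}\le L$.

The 1-Wasserstein distance is $W_1$, the squared Hellinger distance is $\mathrm H^2=1-\int\sqrt{dP\,dQ}$, and $\mathcal H^m$ is Hausdorff measure. Constants $c,C>0$ may change between lines.

### 2.1 Rectified Flow and Zero-flow

Let $X\sim P$ and $X'\sim Q$ be independent, and set $X_t=(1-t)X+tX'$. The rectified flow velocity and the *zero-flow loss* are
$$v_t(z)=\mathbb E[X'-X\mid X_t=z],\qquad \mathcal Z(P,Q)=\mathbb E|v_{1/2}(X_{1/2})|^2 .$$
It is known that $\mathcal Z=0$ implies $P=Q$ under non-vanishing characteristic functions (Wang et al., 2026a) or sub-exponential tails (Shlenskii et al., 2026). The same equation arises in the theory of linear Bayes estimators (Akyol et al., 2012), whose stability has been studied for Gaussian noise (Barnes & Dytso, 2025).

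Shlenskii et al. (2026) and Wang et al. (2026b) also use a time-integrated discrepancy. Let $\tilde X_t$ equal $X_t$ or $X_{1-t}$ according to a hidden fair coin, and put
$$\mathrm{ZFD}(P,Q)=2\int_0^{1/2}\mathbb E\big|\mathbb E[X'-X\mid\tilde X_t]\big|^2dt .$$
Wang et al. (2026b) prove $W_1^2\le\mathrm{ZFD}$. Their argument uses all times up to the endpoints and gives no bound from the midpoint alone.

### 2.2 Generic Manifolds

Let $\mathcal F_D$ be the space of polynomial maps $\mathbb R^d\to\mathbb R^d$ of degree at most $D$, with Lebesgue measure. Given a closed $k$-manifold $M_0$, fix $D\ge18k+11$. The maps that embed $M_0$ form an open set containing the identity. A property holds for *almost every deformation* of $M_0$ if it holds for $M=F(M_0)$ for almost every such $F$. An arbitrarily small random perturbation therefore achieves it.

This notion of genericity follows Sauer et al. (1991). The first step of Theorem 3.1 adapts the probabilistic embedding theorem of Barański et al. (2020). Non-crossing of interpolation lines for finite samples was noted by Reu et al. (2025).

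### 2.3 Generalized Radon Transforms

A generalized Radon transform integrates a function over a family of submanifolds. Under the Bolker condition its normal operator is pseudodifferential (Guillemin & Sternberg, 1977). Ellipticity and injectivity then give stability (Frigyik et al., 2008; Homan & Zhou, 2017).

We borrow this scheme. Our difficulty is that the sum map $(x,y)\mapsto x+y$ on $M\times M$ always has critical points, and different parts of a fibre can cancel. We show that, generically, every oscillation can be observed at some midpoint where neither problem occurs.

## 3. Zero-flow Stability and the Half-dimension Threshold

### 3.1 Below Half Dimension

Let $\sigma$ be a probability measure on a compact set $K$. We say that $(K,\sigma)$ has *unique chords* if, for $t=1/2$ and for almost every $t\in(0,1)$, the following holds for $\sigma\otimes\sigma$-almost every $(x,y)$: no other pair in $K^2$ has the interpolant $(1-t)x+ty$, except $(y,x)$ when $t=1/2$.

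**Theorem 3.1 (Exact Zero-flow Loss).** *Let $\sigma_0$ be a probability measure on a compact $K_0\subset\mathbb R^d$ with $\mathcal H^d(K_0\times K_0)=0$, and let $D\ge3$. For almost every $F\in\mathcal F_D$, the pair $(F(K_0),F_\#\sigma_0)$ has unique chords.*

*Suppose $(K,\sigma)$ has unique chords, $\Delta=\operatorname{diam}K$, $P=p\sigma$ and $Q=q\sigma$. Then*
$$\mathcal Z(P,Q)=\mathrm{ZFD}(P,Q)=\frac12\iint|x-y|^2\,\frac{\big(p(x)q(y)-p(y)q(x)\big)^2}{p(x)q(y)+p(y)q(x)}\,d\sigma(x)\,d\sigma(y).\tag{1}$$
*If $P$ gives mass at most $1/4$ to every ball of radius $R$, then*
$$\tfrac12R^2\,\mathrm H^2(P,Q)\le\mathcal Z(P,Q)\le4\Delta^2\,\mathrm H^2(P,Q).\tag{2}$$
*For almost every $t$, one field $v_t$ is optimal for all such $P,Q$.*

The proof is in Appendix B.1. The hypothesis holds whenever $K_0$ has upper box dimension less than $d/2$. Estimated intrinsic dimensions of image datasets are far below this threshold (Pope et al., 2021). Any bounded data in $\mathbb R^n$ can be brought below it by padding to $\mathbb R^{2n+1}$ and applying a random cubic map.

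The theorem also singles out the midpoint. In this regime the velocity at almost every other time is blind to the densities, and flipped time integration adds nothing at the population level.

### 3.2 Sharp Stability in Every Dimension

From now on, put
$$s=\max(k-d/2,\;0).$$

**Theorem 3.2 (Sharp Zero-flow Stability).** *There is an integer $r=r(k,d)\ge1$ such that the following holds for almost every deformation $M$ of any closed $k$-manifold in $\mathbb R^d$.*

*(a) For all $p\in\mathcal P(r,L)$ and all densities $q\le L$,*
$$\|p-q\|_{-s}^2\le C\,\mathcal Z(p,q),\qquad W_1(p,q)\le C\,\mathcal Z(p,q)^{1/\max(2,\,2k-d)},\tag{3}$$
*where $C$ depends only on $M$ and $L$.*

*(b) For every small $\ell>0$ there is a smooth mean-zero function $g_\ell$ with $|g_\ell|\le1$, $\|g_\ell\|_0\ge c$ and $\|g_\ell\|_{C^j}\le C_j\ell^{-j}$ for all $j$, such that*
$$\mathcal Z(1,\,1+\delta g_\ell)\le C\delta^2\ell^{2s}\qquad\text{for }|\delta|\le1/2.\tag{4}$$
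*Consequently, (3) fails for every order $s'\in[0,s)$ and for every larger Wasserstein exponent.*

*Both parts hold without deformation for spheres, and more generally for smooth boundaries of convex bodies with positive curvature.*

The proof occupies Appendices B.2–B.5. The density $q$ need not be smooth or positive. There are three regimes:

| Intrinsic dimension | Norm controlled by $\sqrt{\mathcal Z}$ | Optimal bound on $W_1$ |
|---|---|---|
| $2k\le d$ | $L^2$ | $\mathcal Z^{1/2}$ |
| $d<2k\le d+2$ | $H^{-(k-d/2)}$ | $\mathcal Z^{1/2}$ |
| $d+2<2k<2d$ | $H^{-(k-d/2)}$ | $\mathcal Z^{1/(2k-d)}$ |

For features normalized to the unit sphere in $\mathbb R^d$, the order is exactly $(d-2)/2$.

### 3.3 The Geometric Condition

Assume $2k\ge d$. A *direction* is a pair $(y_0,\eta_0)$ with $0\ne\eta_0\in T_{y_0}M$. It is *visible* if there are $x_0\in M$ and $\xi_0\in\mathbb R^d$ such that:

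- **(V1)** $\pi_{x_0}\xi_0=0$ and $\pi_{y_0}\xi_0=\eta_0$.
- **(V2)** The critical point $x_0$ of the height function $x\mapsto\xi_0\cdot x$ on $M$ is nondegenerate.
- **(V3)** If $x',y'\in M$, $x'+y'=x_0+y_0$ and $\pi_{x'}\xi_0=0$, then $x'=x_0$.
- **(V4)** If $x',y'\in M$ and $x'+y'=x_0+y_0$, then $T_{x'}M+T_{y'}M=\mathbb R^d$.

Informally, (V1) and (V2) let an oscillation at $y_0$ survive averaging over partners near $x_0$. Condition (V3) prevents cancellation by other partners, and (V4) keeps the midpoint density bounded there.

The least singular value of the differential of the sum map is
$$\tau(x,y)=\min_{|\theta|=1}\big(|\pi_x\theta|^2+|\pi_y\theta|^2\big)^{1/2}.$$
We call $M$ *regular* if every direction is visible and $\iint\tau^{-(2k-d)}d\sigma\,d\sigma<\infty$. The second condition is void when $2k=d$.

**Theorem 3.3 (Generic Regularity).** *Let $2k\ge d$. The conclusions of Theorem 3.2 hold on every regular manifold. Almost every deformation of a closed $k$-manifold is regular, and so is every smooth, positively curved boundary of a convex body.*

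The estimate also covers data that lie only near the manifold.

**Proposition 3.4 (Ambient Noise).** *Let $M$ be regular, let $p,q$ be as in Theorem 3.2(a), and let $0<\varepsilon\le1$. Let $\mathcal Z_\varepsilon$ be the loss after independent $\mathcal N(0,\varepsilon^2I)$ noise is added to both samples. Then*
$$\|p-q\|_{-s}\le C\big(\sqrt{\mathcal Z_\varepsilon}+\varepsilon^s\big).$$
*If $s\ge1$, then $W_1(p,q)\le C\big(\mathcal Z_\varepsilon^{1/(2s)}+\varepsilon\big)$.*

The proof is in Appendix B.6.

## 4. Application: Certifying Sufficient Encoders

An encoder $f(Y)$ is sufficient for a target $X$ when the conditional mutual information $\mathrm{MI}(X;Y\mid f(Y))$ vanishes. Let $v_{1/2}(\,\cdot\,;f(Y),Y)$ be the midpoint velocity from $p_{X|Y}$ to $p_{X|f(Y)}$. The population criterion of Wang et al. (2026a) is
$$\mathcal L(f)=\mathbb E\,\big|v_{1/2}\big(\tfrac12(X+X');\,f(Y),Y\big)\big|^2 ,$$
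where $X'\sim p_X$ is independent of $(X,Y)$. They evaluate the velocity only at these sampled interpolants, and list the justification of this step as open.

**Theorem 4.1 (Sufficiency Certificate).** *Let $X$ take values in a manifold $M$ satisfying Theorem 3.2. Suppose $p_{X|Y}\in\mathcal P(\beta,L)$ almost surely, for an integer $\beta\ge r$. Then every measurable encoder $f$ satisfies*
$$c\,\mathcal L(f)\le\mathrm{MI}(X;Y\mid f(Y))\le C\,\mathcal L(f)^{\beta/(\beta+s)} .$$
*The constants depend only on $M,\beta,L$, and the exponent cannot be increased.*

The proof is in Appendix B.7. The constants do not depend on the encoder or on the dimension of $Y$. When $2k\le d$, the least-squares criterion equals the discarded information up to constant factors.

## 5. Limitations

Our results concern population losses. We do not analyze network training or estimation of the velocity. The constants in (2) are explicit, but for $2k\ge d$ those in (3) come from a compactness argument. In that range we also need both distributions to lie on one closed manifold, and one density to be smooth and positive. We make no claim about the exceptional null set of deformations.

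## 6. Conclusion and Future Works

We determined how much the midpoint of a rectified flow reveals about manifold data. Up to half the ambient dimension it generically loses no derivatives. Beyond that threshold it loses exactly $k-d/2$. This makes the zero-flow condition a quantitative certificate of sufficiency. A natural next step is to make the constants explicit in terms of curvature and reach, and to combine them with regression bounds for the learned velocity.

## Appendix A. An Example of Instability on Flat Data

Let $P=\mathcal N(0,1)$ and $dQ/dP=1+\frac12\sin\lambda x$. Their total variation distance tends to $1/(2\pi)$ as $\lambda\to\infty$. Under $P\otimes P$, given the midpoint $z$, we have $X'=z+W$ with $W\sim\mathcal N(0,1/2)$. Hence
$$v_{1/2}(z)=\frac{\mathbb E[W\sin\lambda(z+W)]}{1+\frac12\mathbb E\sin\lambda(z+W)} .$$
The numerator equals $\frac\lambda2e^{-\lambda^2/4}\cos\lambda z$ and the denominator is at least $1/2$. So $\mathcal Z\le\lambda^2e^{-\lambda^2/2}$. This is the familiar instability of Gaussian deconvolution.

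## Appendix B. Proofs

### B.1 Proof of Theorem 3.1

**Unique chords.** Fix $t\in(0,1)$ and $w=(x,y)\in K_0^2$, and write $m_w=(1-t)\delta_x+t\delta_y$. If $m_{w'}\ne m_w$, the linear map
$$\Lambda_{w'}F=\int F\,d(m_{w'}-m_w)$$
is onto $\mathbb R^d$, because cubics interpolate at four points. These $w'$ form a countable union of compact sets. On each, $\Lambda_{w'}$ is Lipschitz in $w'$ and has a uniformly bounded right inverse.

Fix one such set and a bounded set of maps $F$. Cover the former by balls centred at its points $w_i$, with radii $r_i$ and $\sum r_i^d$ arbitrarily small. If $\Lambda_{w'}F=0$ for some $w'$ in the $i$th ball, then $|\Lambda_{w_i}F|\le Cr_i$. This confines $F$ to a set of measure $O(r_i^d)$. So for almost every $F$, the equation $\Lambda_{w'}F=0$ forces $m_{w'}=m_w$. The exceptional set of triples $(F,t,w)$ is $\sigma$-compact, and Fubini's theorem gives unique chords.

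**The formula.** Put $A=p(x)q(y)$ and $A'=p(y)q(x)$. Injective Borel maps between standard Borel spaces have Borel inverses. So conditioning on the midpoint is equivalent to conditioning on the unordered pair $\{x,y\}$. Given that pair, $(X,X')=(x,y)$ with probability $A/(A+A')$. Thus
$$v_{1/2}\big(\tfrac{x+y}2\big)=(y-x)\frac{A-A'}{A+A'} .$$
Integrating its square against the symmetrized density $(A+A')/2$ gives the formula for $\mathcal Z$.

For almost every $t$, the point $(1-t)x+ty$ determines the ordered pair, so $v_t=y-x$ whatever $p$ and $q$ are. The ordered pair determined by $\tilde X_t$ has density $(A+A')/2$, and it equals $(X,X')$ with conditional probability $A/(A+A')$. So ZFD is the same integral.

**The Hellinger bounds.** Assume $P\ne Q$. Let $\alpha=\sqrt p$ and write $\sqrt q=b\alpha+\sqrt{1-b^2}\,\gamma$, where $b=1-\mathrm H^2$ and $\gamma\perp\alpha$ is a unit vector in $L^2(\sigma)$. Then
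$$\tfrac12\big(\sqrt A-\sqrt{A'}\big)^2=(1-b^2)\,\omega,\qquad \omega=\tfrac12\big(\alpha(x)\gamma(y)-\alpha(y)\gamma(x)\big)^2,$$
and $\omega$ is a probability density on $K^2$. The quantity $(A-A')^2/(A+A')$ lies between one and two times $(\sqrt A-\sqrt{A'})^2$. Hence $\mathcal Z$ lies between one and two times $(1-b^2)\iint|x-y|^2\omega$.

Since $\omega\le p(x)\gamma(y)^2+p(y)\gamma(x)^2$, the set $\{|x-y|\le R\}$ has $\omega$-mass at most $1/2$. Together with $\mathrm H^2\le1-b^2\le2\mathrm H^2$, this proves (2). ∎

The midpoint is always a function of the unordered pair. By Jensen's inequality, the upper bound in (2) therefore holds without unique chords.

### B.2 Microlocal Tools

Let $S^\nu$ denote the symbols with $|\partial_y^\alpha\partial_\xi^\gamma b|\le C_{\alpha\gamma}|\xi|^{\nu-|\gamma|}$ for $|\xi|\ge1$. We use three standard facts (Hörmander, 1983, §7.7; Taylor, 1981, Ch. II).

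**(S1) Stationary phase.** Consider $\int e^{-i\xi\cdot x}a(x,y)\,d\sigma(x)$, for smooth $a$ and $\xi$ in a closed cone. If the phase has no critical point in $x$ on the support of $a$, the integral and its $y$-derivatives are $O(|\xi|^{-N})$ for all $N$. If it has a single, nondegenerate critical point $x(\xi)$, the integral equals
$$e^{-i\xi\cdot x(\xi)}\big(c(\xi)\,a(x(\xi),y)+b(y,\xi)\big).$$
Here $c$ is smooth, nonvanishing and homogeneous of degree $-k/2$, and $b\in S^{-k/2-1}$. Each constant and seminorm is bounded in terms of finitely many derivatives of $a$.

**(S2) Pseudodifferential operators.** Let $a(u,\tilde u,\eta)\in S^\nu$ have compact support in $(u,\tilde u)$. The kernel $\int e^{i(u-\tilde u)\cdot\eta}a\,d\eta$ defines an operator of order $\nu$ with principal symbol $(2\pi)^ka(u,u,\eta)$. It maps $H^t$ to $H^{t-\nu}$, with norm bounded by finitely many seminorms of $a$.

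**(S3) Gårding's inequality.** If an operator $\mathcal A$ of order $-2s$ on $M$ has principal symbol at least $c|\eta|^{-2s}$ for large $\eta$, then $\operatorname{Re}\langle\mathcal Ag,g\rangle\ge c'\|g\|_{-s}^2-C\|g\|_{-s-1}^2$.

**Lemma B.1.** *Let $\pi_{y_0}\xi_0\ne0$. There are a neighbourhood $V$ of $y_0$ and a conic neighbourhood $\Gamma$ of $\xi_0$ with the following property. For a vector-valued $b\in S^\nu$ supported in $V\times(\Gamma\cap\{|\xi|\ge1\})$, define*
$$U_bg(\xi)=\int e^{-i\xi\cdot y}\,b(y,\xi)\,g(y)\,d\sigma(y).$$
*Then $U_b^*U_b$ is pseudodifferential of order $2\nu+d-k$. Its principal symbol is a positive smooth function of $y$ times $\int_{\{\pi_y\xi=\eta\}}|b(y,\xi)|^2d\xi$. In particular,*
$$\|U_bg\|_{L^2(\mathbb R^d)}\le C\|g\|_{\nu+(d-k)/2},$$
*with $C$ bounded by finitely many seminorms of $b$.*

*Proof.* Write $M$ near $y_0$ as a graph $y=(u,h(u))$ over $T_{y_0}M$, and split $\xi=(\xi',\xi'')$ accordingly. The kernel of $U_b^*U_b$ is
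$$\int e^{i\xi\cdot(y-\tilde y)}\,\overline{b(y,\xi)}\cdot b(\tilde y,\xi)\,d\xi .$$
Let $N=\int_0^1dh(\tilde u+t(u-\tilde u))\,dt$. Then $\xi\cdot(y-\tilde y)=(u-\tilde u)\cdot\eta$, where $\eta=\xi'+N^\top\xi''$. Since $\xi_0'\ne0$ and $N$ is small, $|\eta|\asymp|\xi|$ on the support once $V$ and $\Gamma$ are small.

Change variables to $(\eta,\xi'')$, which has Jacobian one. The amplitude remains a symbol of order $2\nu$, supported in $|\xi''|\le C|\eta|$. Integrating out the $d-k$ variables $\xi''$ gives an amplitude in $S^{2\nu+d-k}$. Now apply (S2). ∎

### B.3 Proof of Stability

For bounded $g$, define the vector measure $T_pg$ on $\mathbb R^d$ by
$$\int\varphi\,d(T_pg)=\iint\varphi(x+y)\,(y-x)\,p(x)g(y)\,d\sigma(x)\,d\sigma(y).$$
Writing $\hat g(\xi)=\int e^{-i\xi\cdot y}g\,d\sigma$, we have
$$\widehat{T_pg}=i\,(\hat p\,\nabla\hat g-\hat g\,\nabla\hat p).\tag{5}$$

**Lemma B.2.** *Let $2k\ge d$ and suppose every direction is visible. There are finitely many cutoffs $\chi_j\in C_c^\infty(\mathbb R^d)$, supported in the regular values of the sum map, and bounded functions $\phi_j$ with the following property. For $p\in\mathcal P(r,L)$ and bounded mean-zero $g$, the functions $G_j=\phi_j\,\widehat{\chi_jT_pg}$ satisfy*
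$$\|g\|_{-s}\le C\sum_j\|G_j\|_{L^2}+C\sup_{|\xi|\le1}|\widehat{T_pg}(\xi)|,\tag{6}$$
$$\big\||\xi|^sG_j\big\|_{L^2}\le C\|g\|_0 .\tag{7}$$

*Proof.* **Step 1: one direction.** Assume first that $p$ is smooth. Fix $(y_0,\eta_0)$ and take $x_0,\xi_0$ as in (V1)–(V4). By (V1), $x_0\ne y_0$. Take $V$ and a closed cone $\Gamma$ from Lemma B.1. By (V2), after shrinking $\Gamma$, each $\xi\in\Gamma$ has exactly one critical point $x(\xi)$ in a fixed neighbourhood $O$ of $x_0$, and it is nondegenerate.

Choose $\psi\in C_c^\infty(O\times V)$ equal to one near $(x_0,y_0)$. By (V4), choose $\chi$ supported in the regular values with $\chi(x_0+y_0)=1$. If $\operatorname{supp}\chi$ and $\Gamma$ are small enough, then
$$x+y\in\operatorname{supp}\chi,\quad \xi\in\Gamma\setminus\{0\},\quad \pi_x\xi=0\quad\Longrightarrow\quad\psi=1\text{ near }(x,y).\tag{8}$$
Otherwise, by compactness, a sequence of violations would converge to a violation of (V3).

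Let $\phi$ be smooth and supported in $\Gamma\cap\{|\xi|\ge1\}$. For $|\xi|\ge2$, take it homogeneous of degree zero and nonzero on the ray of $\xi_0$. Then
$$G(\xi)=\int e^{-i\xi\cdot y}\Phi(y,\xi)g(y)\,d\sigma(y),\qquad \Phi=\phi(\xi)\int e^{-i\xi\cdot x}\chi(x+y)(y-x)p(x)\,d\sigma(x).$$

Insert $1=\psi+(1-\psi)$ in $\Phi$. By (8) and (S1), the second part decays rapidly together with its $y$-derivatives. Applying (S1) to the first part gives
$$G=e^{-i\xi\cdot x(\xi)}\big(p(x(\xi))\,U_{b_0}g+U_{b_1}g\big)+O\big((1+|\xi|)^{-s-d}\|g\|_{-s-1}\big),\tag{9}$$
where $b_1\in S^{-k/2-1}$ and
$$b_0(y,\xi)=\phi(\xi)\,c(\xi)\,\psi(x(\xi),y)\,\chi(x(\xi)+y)\,(y-x(\xi))\in S^{-k/2}.$$
The symbol $b_0$ does not depend on $p$, and $b_0(y_0,\lambda\xi_0)\ne0$ for large $\lambda$.

Note that $-k/2+(d-k)/2=-s$. Lemma B.1, applied to $|\xi|^sb_0$ and $|\xi|^sb_1$, gives (7). Applied to $b_1$, together with (9) and $p\ge1/L$, it gives
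$$\|U_{b_0}g\|_{L^2}\le L\|G\|_{L^2}+C\|g\|_{-s-1}.\tag{10}$$

These bounds involve only a number $r=r(k,d)$ of derivatives of $p$. They extend to $\mathcal P(r,L)$ by smooth approximation. Indeed, $\sigma*\sigma$ has bounded density on $\operatorname{supp}\chi$, so $\chi T_pg\in L^2$ depends continuously on $p$ in the uniform norm.

**Step 2: all directions.** By Lemma B.1, $U_{b_0}^*U_{b_0}$ has order $-2s$. Its principal symbol is nonnegative, homogeneous for large $\eta$, and positive on an open cone around $(y_0,\eta_0)$. Finitely many such cones cover all directions. Applying (S3) to the sum of the corresponding operators, and then (10), gives
$$\|g\|_{-s}\le C\sum_j\|G_j\|_{L^2}+C\|g\|_{-s-1}.\tag{11}$$

**Step 3: removing the last term.** Suppose (6) fails. Then there are $p_n\in\mathcal P(r,L)$ and mean-zero $g_n$ with $\|g_n\|_{-s}=1$ for which the right side of (6) tends to zero. By compactness, along a subsequence, $p_n\to p$ uniformly and $g_n\to g$ in $H^{-s-1}$. By (11), $g\ne0$.

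On the other hand, $\hat g(0)=0$, and (5) gives $\hat p\nabla\hat g=\hat g\nabla\hat p$ on the unit ball. Since $\hat p(0)=1$, the ratio $\hat g/\hat p$ is constant near the origin, hence zero there. The function $\hat g$ is entire, so $g=0$. This is a contradiction. ∎

**Proof of Theorem 3.2(a).** Let $M$ be regular, and put $g=q-p$ and $\rho=P*Q$. By symmetry $T_pp=0$, so
$$J:=T_pg=T_pq=v_{1/2}(\cdot/2)\,\rho .$$
Hence $|\hat J|\le\sqrt{\mathcal Z}$. On $\operatorname{supp}\chi_j$, the measure $\rho\le L^2\,\sigma*\sigma$ has bounded density, so $\|\chi_jJ\|_{L^2}^2\le C\mathcal Z$. Plancherel's theorem and (6) give $\|g\|_{-s}^2\le C\mathcal Z$.

If instead $2k<d$, Theorem 3.1 applies to almost every deformation. The bound $p\le L$ supplies a radius $R=R(M,L)$, and (2) gives $\|g\|_0^2\le8L\,\mathrm H^2\le C\mathcal Z$.

In both cases $W_1\le C\|g\|_{-1}$ by duality. If $s\le1$, then $\|g\|_{-1}\le C\|g\|_{-s}$. If $s\ge1$, interpolation gives $\|g\|_{-1}\le C\|g\|_{-s}^{1/s}\|g\|_0^{1-1/s}$. This proves (3). ∎

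### B.4 Proof of Optimality

Choose $\asymp\ell^{-k}$ disjoint balls $B_j$ of radius $\ell$ centred on $M$. In each, take a smooth mean-zero bump $h_j$ with $|h_j|\le1$, $\int h_j^2\,d\sigma\ge c\ell^k$ and $\|h_j\|_{C^i}\le C_i\ell^{-i}$. For any signs $e_j$, the function $g=\sum e_jh_j$ has the size and smoothness required in Theorem 3.2(b). If $s=0$, then (4) follows from the upper bound in (2).

Now let $m=2k-d\ge1$ and let $M$ be regular. In this paragraph and the next two, $w=(X,X')$ has law $\sigma\otimes\sigma$, and $\kappa$ is its conditional law given $X+X'$. Since $\tau>0$ almost everywhere, the coarea formula shows that $\kappa$ is proportional to $\mathcal H^m/\mathrm{Jac}$ on the fibre, where $\mathrm{Jac}$ is the Jacobian of the sum map.

On the ball of radius $c\tau(w)$ around $w$, the differential of the sum map varies by at most $\tau(w)/4$. So $\mathrm{Jac}$ varies there by a bounded factor. By the implicit function theorem, the fibre inside this ball is a uniformly Lipschitz graph whose domain contains an $m$-disc of radius $c'\tau(w)$. Comparing the masses of concentric balls gives
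$$\kappa\big(B(w,u)\big)\le C\big(u/\tau(w)\big)^m\qquad\text{for all }u>0.\tag{12}$$
For $u\ge c'\tau(w)$ this is trivial.

Because $1+\delta g\ge1/2$, Bayes' formula gives
$$\mathcal Z(1,1+\delta g)\le2\delta^2\,\mathbb E\big|\mathbb E[(X'-X)g(X')\mid X+X']\big|^2 .$$
Average the last expectation over independent uniform signs. The cross terms vanish. On a fibre, two pairs whose second points lie in the same $B_j$ are within distance $4\ell$. So the average is at most
$$\Delta^2\,\mathbb E\sum_j\kappa(M\times B_j)^2\le\Delta^2\,\mathbb E\,\kappa\big(B(w,4\ell)\big)\le C\ell^m\,\mathbb E\tau^{-m},$$
where $\Delta=\operatorname{diam}M$. Since $m=2s$, some choice of signs satisfies (4).

Finally, for $0\le s'<s$ we have $\|g_\ell\|_{-s'}\ge\|g_\ell\|_0^2/\|g_\ell\|_{s'}\ge c\ell^{s'}$. By (4), the order $s'$ is impossible. Testing against $g_\ell$ gives $W_1(1,1+\delta g_\ell)\ge c|\delta|\ell$. A bound $W_1\le C\mathcal Z^\gamma$ thus requires $2\gamma\le1$ (let $\delta\to0$) and $2s\gamma\le1$ (let $\ell\to0$). ∎

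### B.5 Proof of Generic Regularity

Let $2k\ge d$. We regard $F$ as a map on $M_0$, with derivatives taken in charts.

**Visibility.** We show that one invisible direction forces more independent conditions on $F$ than there are free parameters.

Suppose the direction given by $y\in M_0$ and a covector $\eta\ne0$ is invisible. Let
$$\mathcal E=\{\xi:\xi^\top dF(y)=\eta\}.$$
This affine space has dimension $d-k\ge1$ and is parametrized by some set $I$ of $d-k$ coordinates of $\xi$. Call $\xi\in\mathcal E$ *rational* if $\xi_I\in\mathbb Q^{d-k}$.

The linear span of $\mathcal E$ has dimension $d-k+1$, so it lies in no normal space. Hence any given point of $M_0$ is critical for $\xi\cdot F$ only for $\xi$ in a proper affine subspace of $\mathcal E$.

We build a list of points, starting from $y$, in $2k+1$ steps. At each step, choose a rational $\xi\in\mathcal E$ for which no listed point is critical. Let $x$ maximize $\xi\cdot F$. Then $x$ is new and satisfies $\xi^\top dF(x)=0$. This adds $k$ unknowns and $k$ equations.

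Now (V1) holds, so one of (V2)–(V4) fails. In each case we record further equations and add any new witness points to the list.

1. *(V2) fails.* Then $d^2(\xi\cdot F)(x)\,u=0$ for a unit vector $u$. This adds $k-1$ unknowns and $k$ independent equations on $d^2F(x)$.

2. *(V3) fails at $(x',y')$.* The point $x'\ne x$ is critical, hence new. We record $\xi^\top dF(x')=0$ and $F(x')+F(y')=F(x)+F(y)$. This adds at most $2k$ unknowns and $k+d$ independent equations on $dF(x')$ and $F(x')$.

3. *(V4) fails at the pair $\{x,y\}$ itself.* Then $\theta^\top dF(x)=0$ for some $\theta$ normal at $y$, which we parametrize by $\theta_I$ on the unit sphere. Since $\eta\ne0$, the vectors $\theta$ and $\xi$ are linearly independent. This adds $d-k-1$ unknowns and $k$ further independent equations on $dF(x)$.

4. *(V4) fails at another pair $\{x',y'\}$.* By injectivity, $x\notin\{x',y'\}$. So $F(x)=F(x')+F(y')-F(y)$ gives $d$ independent equations on $F(x)$. If the pair contains at most one new point, it adds at most $k$ unknowns. If it contains two, we also record a common unit normal $\theta$, with $\theta^\top dF(x')=\theta^\top dF(y')=0$. The totals are then $2k+d-1$ unknowns and $2k+d$ equations.

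Since $k<d\le2k$, each case adds at least one more equation than unknowns.

Fix the discrete data: the set $I$, the rational vectors, the cases, the coincidences among points, and the charts. There are countably many choices. Each $\xi$ is then a smooth function of $(dF(y),\eta)$. We consider the system on the open set where the listed points are distinct, $\eta\ne0$, and $I$ parametrizes $\mathcal E$.

The equations of each step involve only jets at points listed by the end of that step. They have full rank with respect to the jets at the points new to that step. The full system is therefore block triangular and has full rank with respect to the 2-jets at all listed points.

There are $n\le1+3(2k+1)$ such points, and polynomials of degree $3n-1\le18k+11$ realize arbitrary 2-jets at $n$ points. To see this, multiply a quadratic by cubes of affine functions that vanish at the other points but not at the given one. So the system is a submersion in $F$.

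The initial unknowns $(y,\eta)$ have dimension $2k$. The solution set is thus a manifold of dimension at most
$$\dim\mathcal F_D+2k-(2k+1)<\dim\mathcal F_D .$$
Its projection to $\mathcal F_D$ is null. A countable union of null sets is null, so for almost every embedding $F$ every direction is visible.

**Integrability.** Let $m=2k-d\ge1$, and restrict $F$ to a closed ball of embeddings. For $x\ne y$ in $M_0$, choose orthonormal tangent frames with $\|E_x-E_y\|\le C|x-y|$. With $\nabla F$ the ambient Jacobian, define the $d\times2k$ matrix
$$W(F)=\Big[\nabla F(x)E_x,\ \ \frac{\nabla F(y)E_y-\nabla F(x)E_x}{|x-y|}\Big].$$

The linear map $W$ is bounded and has a bounded right inverse, uniformly in $x,y$. Indeed, linear maps $F$ prescribe the first block. Adding $\frac12(z-x)^\top\Omega(z-x)$ to a component of $F$, with $\Omega$ symmetric, leaves that block unchanged. It adds $(\Omega u)^\top E_y$ to a row of the second block, where $u=(y-x)/|y-x|$. The vector $\Omega u$ can be prescribed with $\|\Omega\|\le3|\Omega u|$.

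Let $0<t\le1$. If $\tau(F(x),F(y))\le t|x-y|$, then $|\theta^\top W(F)|\le Ct$ for some $\theta$ in a fixed $t$-net of the unit sphere. The net has $O(t^{1-d})$ points, and each such event has measure $O(t^{2k})$. The total measure is $O(t^{m+1})$, and hence
$$\int\tau(F(x),F(y))^{-m}\,dF\le C|x-y|^{-m}.$$
Since $m<k$, the right side is integrable on $M_0\times M_0$. Fubini's theorem gives the claim.

**Convex hypersurfaces.** Let $n$ be the outer normal. Given $(y,\eta)$, take $\xi=\eta+\lambda n(y)$ and let $x$ maximize $\xi\cdot x$. Conditions (V1) and (V2) hold. The only other critical point is the minimizer $x'$. If $x'+y'=x+y$, then
$$\xi\cdot y'=\xi\cdot x+\xi\cdot(y-x')>\xi\cdot x,$$
which is impossible. This proves (V3).

Condition (V4) can fail only if $x'=y'$ or $n(x')=-n(y')$. The first case is excluded because $(x+y)/2$ is an interior point of the body. Midpoints of the second kind form a compact subset of the interior, while $(x+y)/2\to y$ as $\lambda\to\infty$. So (V4) holds for large $\lambda$.

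Finally, $\tau^2=1-|n(x)\cdot n(y)|$ and the Gauss map is a diffeomorphism. Since $m=k-1<k$, the function $\tau^{-m}$ is integrable. Together with B.3 and B.4, this proves Theorems 3.2 and 3.3. ∎

### B.6 Proof of Proposition 3.4

Keep the notation of B.3, and let $\varphi_\varepsilon$ be the density of $\mathcal N(0,2\varepsilon^2I)$. The difference of the two noises is independent of their sum. So the noisy flux and density are $J_\varepsilon=J*\varphi_\varepsilon$ and $\rho_\varepsilon=\rho*\varphi_\varepsilon$.

On a compact neighbourhood $O_j$ of $\operatorname{supp}\chi_j$ consisting of regular values, $\rho_\varepsilon\le C$ uniformly in $\varepsilon$. Hence
$$\|J_\varepsilon\|_{L^2(O_j)}+\|J_\varepsilon\|_{L^1}+\sup_{|\xi|\le1}|\hat J|\le C\sqrt{\mathcal Z_\varepsilon}.$$

Take $\zeta\in C_c^\infty$ equal to one on $\{|\xi|\le2\}$, and define $J'$ by $\widehat{J'}=\zeta(\varepsilon\xi)\hat J$. Then $J'=\varepsilon^{-d}\Psi(\cdot/\varepsilon)*J_\varepsilon$, where $\hat\Psi=\zeta e^{|\xi|^2}$, so $\Psi$ is a fixed Schwartz function. Split $J_\varepsilon$ into its parts on and off $O_j$. Young's inequality for the first part and the decay of $\Psi$ for the second give $\|\chi_jJ'\|_{L^2}\le C\sqrt{\mathcal Z_\varepsilon}$.

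For $|\xi|\le1/\varepsilon$, the transform of $\chi_j(J-J')$ is $O(\varepsilon^N)$ for every $N$, because $\hat J$ is bounded and $\hat\chi_j$ decays rapidly. On $|\xi|>1/\varepsilon$, (7) bounds the $L^2$ norm of $G_j$ by $C\varepsilon^s$. Thus $\|G_j\|_{L^2}\le C(\sqrt{\mathcal Z_\varepsilon}+\varepsilon^s)$. Now apply (6), and interpolate as in B.3. ∎

### B.7 Proof of Theorem 4.1

Write $p=p_{X|Y}$ and $q=p_{X|f(Y)}$. Both $q$ and $p_X$ are mixtures of densities in $\mathcal P(\beta,L)$, so they belong to that class. Given $Y$, the loss $\mathcal L(f)$ integrates $|v_{1/2}|^2$ under $p\otimes p_X$, while $\mathcal Z(p,q)$ integrates it under $p\otimes q$. Since $L^{-2}\le p_X/q\le L^2$,
$$L^{-2}\mathcal L(f)\le\mathbb E\,\mathcal Z(p,q)\le L^2\mathcal L(f).$$

We have $\mathrm{MI}(X;Y\mid f(Y))=\mathbb E\,\mathrm{KL}(p\|q)$. The lower bound follows from $\mathcal Z\le4\Delta^2\mathrm H^2\le2\Delta^2\,\mathrm{KL}$. For the upper bound, interpolation and (3) give
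$$\mathrm{KL}(p\|q)\le L\|p-q\|_0^2\le C\|p-q\|_{-s}^{\frac{2\beta}{\beta+s}}\,\|p-q\|_\beta^{\frac{2s}{\beta+s}}\le C\,\mathcal Z(p,q)^{\frac\beta{\beta+s}} .$$
Take expectations and apply Jensen's inequality.

For optimality, let $Y$ be uniform on $\{\pm1\}$, let $f$ be constant, and set $p_{X|Y}=1+c\,Y\ell^\beta g_\ell$. For small $c$ this density lies in $\mathcal P(\beta,L)$. The mutual information is at least $c'\ell^{2\beta}$, while (4) gives $\mathcal L(f)\le C\ell^{2\beta+2s}$. Letting $\ell\to0$ excludes every exponent larger than $\beta/(\beta+s)$. ∎
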